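# Sharp Asymptotic Bounds for Rolling-Window Selection Frequencies in Growth-at-Risk Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasters rank predictors by the fraction of overlapping rolling windows in which they are selected. This paper determines how large that fraction can be by chance. We consider any selection rule that ignores the order of observations within a window of length $l\to\infty$, applied to stationary, geometrically $\beta$-mixing data of length proportional to $l$. Let $\theta$ bound the probability that a predictor is selected in a window, or could be after $h$ observations are replaced. The choice $h=l^{2/5}$ is admissible if $\theta$ is at least a power of $1/l$. For fixed $\theta$, the selection frequency is asymptotically dominated, in increasing convex order, by that of a one-sided $z$-test. For $\theta\to0$, the probability of selection in $al$ windows is at most $\theta^{\kappa(a)-o(1)}$, where $\kappa$ is explicit and equals $2/(2-a)$ for $a\le1$. Both bounds are attained. We then find exact exponents for a bounded number of quantile partial correlation (QPC) steps, with $p$ independent Gaussian predictors, an unrelated i.i.d. response, non-integer $a$ and growth conditions on $p$. For white-noise predictors the exponent is $\kappa(a)$ when a window holds many more than $\log p$ tail observations. It falls to $\lceil a\rceil$ when the window holds many fewer, and also for a random-walk predictor at a fixed quantile level.

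Keywords: variable screening; stability selection; rolling windows; noise stability; growth-at-risk.

## 1 Introduction

Growth-at-risk (GaR) is a low conditional quantile of output growth (Adrian, Boyarchenko, and Giannone, 2019). Chen and Lee (2022) ask which of 243 macroeconomic series predict it. They run the QPC forward selection of Ma, Li, and Tsai (2017) on rolling windows and report how often each series is selected. One labor market series appears in every window of length 100. The revised version, Chen and Lee (2024), also reports selection counts.

The theory in these papers concerns one sample, whereas the empirical evidence is the agreement among many overlapping samples. Two adjacent windows share all but one observation, so a predictor chosen by accident tends to be chosen again. To read a frequency table, we need to know how much agreement chance alone can produce.

The closest results come from stability selection. Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) show that a predictor with selection probability $\theta$ is selected in a clear majority of random half-samples with probability $O(\theta^2)$. The refinements in the second paper assume a shape for the distribution of the frequency. Bijral (2019) gives a block version for mixing data. These bounds rest on disjoint subsamples, and no two rolling windows are disjoint once the window exceeds half the sample. Time series knockoffs (Chi, Fan, Ing, and Lv, 2021) control errors through a different procedure. We know of no sharp bound for a general rule on overlapping windows.

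This paper gives two such bounds, for stationary and geometrically mixing data and any rule that ignores the order within a window. No model or eigenvalue condition is needed. The only input is the probability $\theta$ that the predictor can be selected after a small number of observations are replaced. First, for fixed $\theta$, a one-sided $z$-test is asymptotically the least favorable rule. Second, for $\theta\to0$, selection in $al$ windows is at least as rare, in exponent, as selection in $\kappa(a)$ independent samples, where

$$\kappa(a)=\frac{(m+1)(m+2)}{2m+2-a},\qquad m=\lfloor a\rfloor .$$

This function is continuous and lies between $\frac89(1+a)$ and $1+a$. Counting disjoint windows gives only the smaller exponent $\lceil a\rceil$.

We also show, with Gaussian predictors and an unrelated response, that QPC selection attains each of these exponents. The smaller one arises in two situations typical of GaR studies: few tail observations per window, and a unit root in the predictor. If the number of tail observations is fixed and all windows share a fixed fraction of the sample, some pure-noise predictor is selected in every window with probability bounded away from zero.

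Our proofs draw on Gaussian noise stability. Borell (1985) proved that half-spaces are the most stable Gaussian sets, and Neeman (2014) treated several nonnegatively correlated vectors. Our Lemma 3 adapts Neeman's Hessian calculation. The Gaussian inequality behind our second bound is of Brascamp–Lieb type (Chen, Dafnis, and Paouris, 2015). Exponents like $\kappa$ govern high minima of Gaussian processes (Adler, Moldavskaya, and Samorodnitsky, 2014). Mossel, O'Donnell, and Oleszkiewicz (2010) and De, Mossel, and Neeman (2016) transfer Borell's theorem to independent discrete variables, and we borrow the stepwise Taylor argument of the latter. Keevash, Lifshitz, Long, and Minzer (2024) obtain hypercontractivity for events not driven by a few coordinates. Our main new step, Lemma 2, recovers the exact Gaussian constants for mixing data on a sample space of any dimension.

Section 2 defines the selection frequencies. Section 3 gives the theory, first for general rules and then for QPC. Section 4 revisits the GaR frequency tables, and Section 5 concludes. The lemmas are proved in the appendix.

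We write $\psi_\tau(u)=\tau-1(u<0)$ and $\Lambda(y)=(1-|y|)_+$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\|\cdot\|$ is the Euclidean norm. The constants $c,C>0$ may change from line to line.

## 2 Model and rolling-window selection

We observe $Z_t=(Y_{t+1},X_t)\in\mathcal Z\subseteq\mathbb R^{1+p}$ for $t=1,\dots,T$. The windows are $I_w=\{w,\dots,w+l-1\}$ for $w=1,\dots,W$, where $T=W+l-1$. A selection rule $\hat S$ maps $\mathcal Z^l$ to subsets of $\{1,\dots,p\}$. The selection count and frequency of predictor $j$ are

$$N_j=\sum_{w=1}^W1\{j\in\hat S(Z_{I_w})\},\qquad \Pi_j=N_j/W .$$

For windows $w_1,\dots,w_n$, the overlap fractions are $K_{ii'}=\Lambda((w_i-w_{i'})/l)$.

Let $d(z,z')$ be the number of observations in which $z,z'\in\mathcal Z^l$ differ. With $A_j=\{z:j\in\hat S(z)\}$, define

$$\theta_j(h)=P\big(d(Z_{I_1},A_j)\le h\big).$$

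Thus $\theta_j(0)$ is the ordinary selection probability. If the rule compares a standardized sum of bounded terms with a threshold, passing to $\theta_j(h)$ moves the threshold by only $O(h/\sqrt l)$. We assume that all sets considered are measurable, as they are for semi-algebraic rules.

Our main example is QPC forward selection. Fix a window $w$ and an index set $S$, and run the $\tau$-quantile regression of the response on an intercept and $X_S$. Let $\psi$ be the vector obtained by applying $\psi_\tau$ to the residuals. Write $x^\perp$ for the least squares residual of a vector $x$ on the same regressors in that window. Up to a factor common to all $j$, the sample QPC is

$$Q_j(w,S)=\frac{\sqrt l\;v_{w,S}^TX_j}{\|X_j^\perp\|},\qquad v_{w,S}=\frac{\psi^\perp}{\|\psi^\perp\|},$$

where $v_{w,S}$ is zero outside $I_w$ and $0/0=0$.

**Algorithm 1** (Ma, Li, and Tsai, 2017)

1. Start from $S=\emptyset$.
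2. Repeat $D$ times, stopping early if $\psi^\perp=0$: add the index $j\notin S$ with the largest $|Q_j(w,S)|$. Ties go to the smallest index.
3. Keep the first $\hat D\ge1$ indices, with $\hat D$ chosen by any criterion, such as EBIC.

Non-unique quantile regression solutions are chosen without regard to the order of the observations. For $S=\emptyset$ we use the $\lceil l\tau\rceil$-th smallest response. With distinct responses, the negative residuals then occur on the set $H_w$ of the dates of the $k=\lceil l\tau\rceil-1$ smallest responses. If $X_j=x$, and $\tilde x_w$ is $x$ demeaned over $I_w$ and set to zero elsewhere, then

$$|Q_j(w,\emptyset)|=\frac{\sqrt l\,\big|\sum_{t\in H_w}\tilde x_{w,t}\big|}{\sqrt{k(1-k/l)}\;\|\tilde x_w\|}.\tag{1}$$

## 3 Theory of selection frequencies

All limits are taken as $l\to\infty$ with $W/l\to R\in(0,\infty)$. The dimension, the law of the data, the rule and the index $j$ may depend on $l$. The number $a>0$ is fixed and satisfies $al\le W$.

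### 3.1 Theoretical properties for general selection rules

**Assumption 3.1.** *The sequence $\{Z_t\}$ is strictly stationary. Either it is i.i.d., or its $\beta$-mixing coefficients satisfy $\beta(s)\le l^{C_0}e^{-c_0s}$ for fixed $c_0,C_0>0$.*

**Assumption 3.2.** *The rule $\hat S$ is invariant to permutations of the $l$ observations.*

**Assumption 3.3.** *We have $\theta_j(h)\le(1+o(1))\theta$ for some $\theta\in(0,1)$. With $L=\log(e/\theta)$, we have $L=o(h)$ and $h=o(l)$. In the dependent case, also $lL^3(L+\log l)^2=o(h^3)$.*

*Remark 1.* The factor $l^{C_0}$ accommodates polynomially many independent stable Gaussian autoregressions. Assumption 3.2 covers QPC with EBIC, the lasso and best subset selection. If $\theta\ge l^{-C}$, then $h=l^{2/5}$ meets the rate conditions and is $o(\sqrt l)$.

We use three lemmas. The first describes the geometry of the windows.

**Lemma 1.** *Let $m=\lfloor a\rfloor$.*

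*(a) There are $n=2m+2$ points $0\le s_1\le\dots\le s_n\le a$ and weights $c_i\in(0,1]$ with $\sum_ic_i=\kappa(a)$ and $\sum_ic_i\Lambda(y-s_i)=1$ for all $y\in[0,a]$.*

*(b) Take any points $0\le s_1\le\dots\le s_n\le a-\gamma$ with $\gamma>0$. Call $w_1<\dots<w_n$ spread if $w_{i'}-w_i\ge l(s_{i'}-s_i)$ for all $i<i'$. For large $l$ and any events $E_1,\dots,E_W$,*

$$P\Big(\sum_w1_{E_w}\ge al\Big)\le\Big(\frac{2nW}{\gamma l}\Big)^n\max_{\text{spread}}P(E_{w_1}\cap\dots\cap E_{w_n}).$$

*(c) If $a$ is not an integer and $\gamma$ is small, there are $m+1$ disjoint open intervals of length $\gamma$ in $(0,m+1)$ such that every $[y,y+1]$ with $0\le y\le a$ contains one of them.*

The dates $t$ with $t/l$ in one of the intervals in (c) form a *cluster*. Every window $w\le\lceil al\rceil$ contains a whole cluster.

The second lemma represents a smooth function of each window as the endpoint of a martingale. The increments are asymptotically no more correlated than the window means of white noise.

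**Lemma 2.** *Let Assumption 3.1 hold. Let $g:\mathcal Z^l\to[\delta,1]$ be permutation invariant, with $|\log g(z)-\log g(z')|\le\lambda d(z,z')$. Suppose that $\lambda\to0$, $l\lambda\to\infty$ and, in the dependent case, $l\lambda^3\log^2(l/\delta)\to0$. Fix $n$ and $\varepsilon\in(0,1)$. For large $l$ and any windows $w_1,\dots,w_n$, an extension of the probability space carries martingales*

$$M_{i,r}=Eg(Z_{I_1})\prod_{s\le r}(1+\xi_{i,s}),\qquad r=0,\dots,\nu,$$

*in a common filtration, with the following properties. Write $\sigma_{i,r}^2=E_{r-1}\xi_{i,r}^2$.*

*(a) $|\xi_{i,r}|\le\varepsilon$.*

*(b) $E_{r-1}\xi_{i,r}\xi_{i',r}\le K_{ii'}\sigma_{i,r}\sigma_{i',r}+\varepsilon(\sigma_{i,r}^2+\sigma_{i',r}^2+1/\nu)$.*

*(c) Outside an event of probability at most $\delta$, for all $i$ and $r$,*

$$e^{-\varepsilon}\inf g\le M_{i,r}\le e^\varepsilon\sup g,\qquad|\log M_{i,\nu}-\log g(Z_{I_{w_i}})|\le\varepsilon .$$

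Let $\Xi(y)=\mathbb B(y+1)-\mathbb B(y)$, where $\mathbb B$ is a Brownian motion. This is Slepian's process, with covariance function $\Lambda$.

**Lemma 3.** *Let $y_1,\dots,y_n$ be distinct, and let $F$ be increasing and convex on $[0,1]$. Define*

$$J(x)=EF\Big(\frac1n\sum_i1\{\Xi(y_i)\le\Phi^{-1}(x_i)\}\Big),\qquad x\in[0,1]^n .$$

*Then $J$ is increasing and Lipschitz, and smooth in the interior. There, $\partial_i\partial_{i'}J\ge0$ for $i\ne i'$, and the matrix $\big(\Lambda(y_i-y_{i'})\,\partial_i\partial_{i'}J\big)$ is negative semidefinite.*

The limiting rejection frequency of a rolling one-sided $z$-test of size $\theta$ is

$$\Pi^*=\frac1R\int_0^R1\{\Xi(y)\le\Phi^{-1}(\theta)\}\,dy .$$

**Theorem 1.** *Under Assumptions 3.1–3.3 with $\theta$ fixed, every continuous increasing convex $F$ on $[0,1]$ satisfies*

$$\limsup EF(\Pi_j)\le EF(\Pi^*).$$

*In particular,*

$$\limsup P(\Pi_j=1)\le P\Big(\max_{0\le y\le R}\Xi(y)\le\Phi^{-1}(\theta)\Big).$$

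*A single rule, applied to i.i.d. data, attains all these bounds.*

*Proof.* Fix distinct $y_1,\dots,y_n\in(0,R)$ and let $w_i=\lceil y_iW/R\rceil$, so that $K_{ii'}\to\Lambda(y_i-y_{i'})$. Fix $\delta<1/4$ and set

$$g(z)=\max\{\delta,\ (1-\delta)\,\delta^{d(z,A_j)/h}\}.$$

Then $g\ge1_{A_j}-\delta$ and $Eg\le\theta_j(h)+\delta$. Apply Lemma 2 with $\lambda=\log(1/\delta)/h$ and $\varepsilon\le\delta/8$. Stop the vector $M_r$ when it leaves $[\delta/2,1-\delta/2]^n$. It then stays in $[\delta/4,1-\delta/4]^n$, where the derivatives of $J$ up to order three are bounded.

Expand $J$ to second order, and apply Lemma 2(b) to the off-diagonal terms, whose coefficients are nonnegative. Before stopping, with $v_i=M_{i,r-1}\sigma_{i,r}$ and $l$ large,

$$E_{r-1}J(M_r)-J(M_{r-1})\le\frac12\sum_{i,i'}\Lambda(y_i-y_{i'})\,\partial_i\partial_{i'}J(M_{r-1})\,v_iv_{i'}+C_\delta\,\varepsilon\Big(\sum_i\sigma_{i,r}^2+\frac1\nu\Big).$$

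The first term is nonpositive by Lemma 3. Since the stopped martingale lies in $[\delta/4,1]$, the expected sum of the $\sigma_{i,r}^2$ before stopping is at most $16/\delta^2$ for each $i$. Hence the stopped process satisfies $EJ(M_\nu)\le J(M_0)+C'_\delta\varepsilon$.

Outside the event in Lemma 2(c) there is no stopping, and $M_{i,\nu}\ge1_{A_j}(Z_{I_{w_i}})-\delta-\varepsilon$. At a vertex $x$ of the cube, $J(x)=F(n^{-1}\sum x_i)$. As $J$ is increasing and Lipschitz,

$$EF\Big(\frac1n\sum_i1_{A_j}(Z_{I_{w_i}})\Big)\le J(\theta,\dots,\theta)+C(\delta+\varepsilon)+C'_\delta\varepsilon+o(1),\tag{2}$$

where $C$ depends only on $n$ and $F$. Let $l\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. The limit superior of the left side is at most $J(\theta,\dots,\theta)$.

Now draw the $y_i$ independently and uniformly from $(0,R)$. By Jensen's inequality, $EF(\Pi_j)$ is at most the average of the left side of (2). The reverse Fatou lemma bounds $\limsup EF(\Pi_j)$ by the average of $J(\theta,\dots,\theta)$. This average tends to $EF(\Pi^*)$ as $n\to\infty$, by the law of large numbers. Taking $F(x)=x^s$ with $s\to\infty$ gives the second bound.

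For equality, let predictor $j$ consist of i.i.d. signs. Select it when $l^{-1/2}\sum_{t\in I_w}X_{t,j}\le\Phi^{-1}(\theta)$, and take $h=l^{2/5}$. Then $\theta_j(h)\to\theta$. By Donsker's theorem the standardized window sums converge weakly to $\Xi$, which gives equality in both statements. ∎

*Remark 2.* The second bound is explicit (Slepian, 1961; Shepp, 1971). For $R=1$ and $z=\Phi^{-1}(\theta)$, it equals $\theta^2-\phi(z)\{z\theta+\phi(z)\}$. At $\theta=0.05$ this is $0.00035$, against $0.0025$ from two disjoint windows. For other frequencies, Markov's inequality gives $\limsup P(\Pi_j\ge\pi)\le\inf_{c<\pi}E(\Pi^*-c)_+/(\pi-c)$.

With many predictors, $\theta$ is of order $1/p$ and an additive $o(1)$ is too coarse. The next theorem covers this case.

**Theorem 2.** *Under Assumptions 3.1–3.3 with $\theta\to0$,*

$$P(N_j\ge al)\le\theta^{\kappa(a)-o(1)}.$$

*Proof.* Fix a small $\gamma>0$ and take $s_i,c_i$ from Lemma 1(a) for $a-\gamma$. By Lemma 1(b), it suffices to bound the probability of selection in all windows of a spread tuple. For such a tuple, $K_{ii'}\le\Lambda(s_i-s_{i'})$. The weights $c_i'=(1-\gamma)c_i$ therefore satisfy $\sum_{i'}K_{ii'}c'_{i'}\le1-\gamma$.

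Apply Lemma 2 to $g(z)=\max\{\delta,\delta^{d(z,A_j)/h}\}$ with $\delta=\theta^n$. Here $Eg\le3\theta$ for large $l$. Fix $r$, drop it from the notation, and put $V=\sum_ic_i'\sigma_i^2$. Lemma 2(b) and $2\sigma_i\sigma_{i'}\le\sigma_i^2+\sigma_{i'}^2$ give

$$E_{r-1}\Big(\sum_ic_i'\xi_i\Big)^2\le(1-\gamma+2n\varepsilon)V+n^2\varepsilon/\nu .$$

By Taylor's formula and Lemma 2(a),

$$E_{r-1}\prod_i(1+\xi_i)^{c_i'}\le1+\frac12E_{r-1}\Big(\sum_ic_i'\xi_i\Big)^2-\frac12V+C\varepsilon V\le1+\frac{n^2\varepsilon}\nu ,$$

provided that $\varepsilon$ is small enough given $\gamma$ and $n$. Multiplying over $r$ yields

$$E\prod_iM_{i,\nu}^{c_i'}\le C(3\theta)^{(1-\gamma)\kappa(a-\gamma)}.$$

If $j$ is selected in all $n$ windows, then every $M_{i,\nu}\ge e^{-\varepsilon}$, outside an event of probability $\theta^n\le\theta^{\kappa(a-\gamma)}$. Apply Markov's inequality and let $\gamma\to0$. ∎

Remark 3 below shows that the exponent is attained. A change in how selections are counted gives a bound in terms of the ordinary selection probability. Let $N_j^h$ count the windows in which $j$ remains selected however $h$ observations are replaced.

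**Corollary 1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that the rule selects at most $q$ predictors on average, and that $p_0$ irrelevant predictors have equal selection probabilities. Let $\theta=q/p_0\to0$ and $h$ satisfy the rate conditions of Assumption 3.3. Then the expected number of these predictors with $N_j^h\ge al$ is at most $p_0(q/p_0)^{\kappa(a)-o(1)}$.*

*Proof.* The rule counted by $N_j^h$ is permutation invariant. Its value of $\theta_j(h)$ is at most the original $\theta_j(0)\le q/p_0$. Apply Theorem 2 and sum over $j$. ∎

For $a\le1$ the bound vanishes if $q\le p_0^c$ with $c<a/2$. At $a=1$ this matches the boundary $q\approx\sqrt{p_0}$ of stability selection. For $a<1$ it applies even when no two windows are disjoint.

The next result shows what is left without the condition $L=o(h)$.

**Proposition 1.** *(i) Under Assumption 3.1 alone, $P(N_j\ge al)\le C\{\theta_j(0)^{\lceil a\rceil}+\beta(\lceil cl\rceil)\}$ for large $l$.*

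*(ii) Let $a$ be non-integer, $\theta\to0$, $L=o(l)$ and $h=o(L)$. There are i.i.d. data and a permutation invariant rule with $\theta_j(h)\le\theta$ and $P(N_j\ge al)\ge\theta^{\lceil a\rceil+o(1)}$.*

*Proof.* (i) Use Lemma 1(b) with $n=\lceil a\rceil$, $\gamma=(a-n+1)/n$ and $s_i=(i-1)(1+\gamma)$. Spread windows are at least $\gamma l$ dates apart. Their joint law is thus within $n\beta(\lceil\gamma l\rceil)$ of the product law.

(ii) Choose an integer $k$ with $h+1=o(k)$ and $k=o(L)$. Mark each date independently with probability $\pi=(k-h)\theta^{1/(k-h)}/(el)$, and select $j$ if the window has at least $k$ marks. Then $\theta_j(h)\le\binom l{k-h}\pi^{k-h}\le\theta$. Each cluster has at least $k$ marks with probability at least $c^k\theta^{k/(k-h)}=\theta^{1+o(1)}$. If all $\lceil a\rceil$ clusters do, then $N_j\ge al$. ∎

For i.i.d. data, therefore, the dividing line is whether about $\log(1/\theta)$ observations can produce a false selection.

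### 3.2 Theoretical properties of QPC forward selection

We now study the ordinary counts $N_j$ of Algorithm 1. Call a predictor *noise* if its entries are i.i.d. $N(0,1)$ and independent of the response and of all other predictors. Put $u=\sqrt{2\log p}$. Call an event *negligible* if its probability is $O(p^{-s})$ for every $s$.

**Assumption 3.4.** *$D$ is fixed, $\tau\le1/2$, $l\tau>1$, $\log l=O(\log p)$ and $\log p=o(l)$. At least $p/2$ predictors are noise.*

**Assumption 3.5.** *Assumption 3.1 holds, with $l\tau/\log p\to\infty$ in the i.i.d. case and $l\tau^2/(\log p)^2\to\infty$ in the dependent case. For a fixed $D_0$, almost surely no hyperplane $y=\alpha_0+x_S^T\alpha$ with $|S|<D$ contains more than $D_0$ observations.*

**Assumption 3.6.** *The responses are i.i.d., continuous and independent of the predictors. All predictors other than $j$ are noise.*

Assumption 3.5 allows relevant predictors and a misspecified quantile model. Assumption 3.6 is a global null, under which the hyperplane condition holds with $D_0=D$.

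**Lemma 4.** *Fix $\varepsilon>0$ and let Assumption 3.4 hold. Outside a negligible event, the following hold in every window.*

*(a) For all $|S|<D$, every noise predictor $i\notin S$ has $\big|\|X_i^\perp\|^2/l-1\big|\le\varepsilon$. If $\psi^\perp\ne0$, one of them has $|Q_i(w,S)|\ge(1-\varepsilon)u$.*

*(b) Under Assumption 3.5, let $S$ be a conditioning set used by Algorithm 1 when it is run without predictor $j$. Then $\sum_{t\in I}v_{w,S,t}^2\le|I|/l+\varepsilon$ for every interval $I\subseteq I_w$.*

**Lemma 5.** *Let Assumptions 3.4 and 3.6 hold with $l\tau/\log p\to\infty$, and condition on $X_j=x$. Suppose that $\mu\in\mathbb R^T$ and a fixed $C_1$ satisfy, for all $w\le\lceil al\rceil$,*

$$\max_t|\mu_t|\le C_1,\qquad\|x\|^2\le C_1\|\tilde x_w\|^2,\qquad\mu^T\tilde x_w\ge\sqrt l\,\|\tilde x_w\|>0 .$$

*Then $j$ is picked first in all these windows with probability at least $p^{-\|\mu\|^2/l-o(1)}$, uniformly in $x$ and $\mu$.*

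**Theorem 3.** *Under Assumptions 3.4 and 3.5, every noise predictor $j$ satisfies*

$$P(N_j\ge al)\le p^{-\kappa(a)+o(1)}.$$

*Hence, with probability tending to one, no noise predictor is selected in $al$ windows.*

*Proof.* Until $j$ is picked, the algorithm follows the path it would follow without $j$. Let $v_{w,1},\dots,v_{w,D}$ be the directions on that path. They are independent of $X_j$. By Lemma 4(a), outside a negligible event, selection of $j$ in window $w$ implies

$$\max_{d\le D}|v_{w,d}^TX_j|\ge(1-2\varepsilon)u.\tag{3}$$

Condition on the data other than $X_j$, and suppose that the conclusion of Lemma 4(b) holds. Take $s_i,c_i$ from Lemma 1(a) for $a-\gamma$, put $\kappa=\kappa(a-\gamma)$, and fix a spread tuple. The Cauchy–Schwarz inequality on the overlap gives $|v_{w_i,d}^Tv_{w_{i'},d'}|\le K_{ii'}+\varepsilon$.

For any steps $d_i$ and any signs, the Gaussian variable $\sum_i\pm c_iv_{w_i,d_i}^TX_j$ therefore has variance at most $\kappa+\varepsilon\kappa^2$. If (3) holds in all $n$ windows, one of these $(2D)^n$ variables is at least $(1-2\varepsilon)u\kappa$. This has probability at most

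$$(2D)^np^{-(1-2\varepsilon)^2\kappa/(1+\varepsilon\kappa)}.$$

Apply Lemma 1(b), and let $\varepsilon,\gamma\to0$. The last claim follows because $\kappa(a)>1$. ∎

**Theorem 4.** *Let Assumptions 3.4 and 3.6 hold, with $a$ non-integer. In cases (i)–(iii), predictor $j$ is selected in a given window with probability $p^{-1+o(1)}$.*

*(i) If $j$ is noise and $l\tau/\log p\to\infty$, then $P(N_j\ge al)=p^{-\kappa(a)+o(1)}$.*

*(ii) If $j$ is noise and $l\tau/\log p\to0$, then $P(N_j\ge al)=p^{-\lceil a\rceil+o(1)}$.*

*(iii) If $j$ is a standard Gaussian random walk started at zero, $\tau$ is fixed and $(\log p)^3=o(l)$, then $P(N_j\ge al)=p^{-\lceil a\rceil+o(1)}$.*

*(iv) If $j$ is noise, $k=\lceil l\tau\rceil-1$ is fixed, $R<1$ and $(\log p)^3=o(l)$, then*

$$\liminf P\big(\Pi_i=1\text{ for some }i\big)\ge\Big(\frac{1-R}{1+R}\Big)^k .$$

*Proof.* For a noise predictor, the one-window probability is at least $1/p$ by symmetry. It is at most $p^{-1+o(1)}$ by (3), which uses only Lemma 4(a). The upper bounds in (i) and (ii) now follow from Theorem 3 and Proposition 1(i).

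*Lower bound in (i).* Take $s_i,c_i$ from Lemma 1(a), and let $f=\sum_ic_i1_{[s_i,s_i+1]}$. Then $\int_y^{y+1}f=1$ for $y\in[0,a]$, and $\int f^2=\kappa(a)$. Set

$$\mu_t=(1+\varepsilon)f(t/l)\,x_t1\{|x_t|\le C\},$$

with $C$ so large that $(1+\varepsilon)E[X_{t,j}^21\{|X_{t,j}|\le C\}]>1$. The law of large numbers holds uniformly over intervals of dates. So with probability tending to one, the conditions of Lemma 5 hold and $\|\mu\|^2/l\le(1+\varepsilon)^3\kappa(a)$. Let $\varepsilon\to0$.

*Lower bound in (ii).* Let $\mathcal T$ be the dates of the $\lceil a\rceil k$ smallest responses in the sample. With probability at least $c^k=p^{-o(1)}$, each cluster contains $k$ of them. Condition on such responses. Then $H_w\subseteq\mathcal T$ for all $w\le\lceil al\rceil$.

Require that $\sqrt k\,X_{t,j}/u\in[1+2\varepsilon,1+3\varepsilon]$ for every $t\in\mathcal T$. Since $u^2/k\to\infty$, this has probability $p^{-\lceil a\rceil(1+2\varepsilon)^2-o(1)}$. The squares of these entries sum to $o(l)$. The other entries have partial sums $O_P(\sqrt l)$ and obey the law of large numbers. So (1) gives $|Q_j(w,\emptyset)|\ge(1+2\varepsilon-o_P(1))u$ in all these windows.

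For the other predictors, $H_w$ takes at most $2^{|\mathcal T|}=p^{o(1)}$ values. Demeaning changes the statistic by $O_P(u\sqrt{k/l})=o_P(u)$, uniformly. By a union bound, all their statistics are below $(1+\varepsilon)u$ with probability tending to one. Hence $j$ is picked first in all these windows. Let $\varepsilon\to0$.

*Lower bound in (iii).* Let $f$ be continuous and supported on the intervals of Lemma 1(c), with $\int f^2=1$ on each. On $[y,y+1]$, $y\le a$, its demeaned version $\tilde f$ satisfies

$$\int f\tilde f=\int\tilde f^2\ge1-\lceil a\rceil^2\gamma .$$

Set $\mu_t=(1+\varepsilon)f(t/l)$, so that $\|\mu\|^2/l\to(1+\varepsilon)^2\lceil a\rceil$. For small $\gamma$, the conditions of Lemma 5 hold whenever $\max_t|x_t/\sqrt l-f(t/l)|$ is below a small constant. By Donsker's theorem and the full support of Wiener measure, this event has probability bounded away from zero. This proves the lower bound. Taking $a<1$ gives the one-window lower bound, since (1) has the same law in every window.

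*Upper bound in (iii).* Let $\omega\to\infty$ slowly. Outside a negligible event, $\max_tx_t^2\le\omega l\log p$. Also, $\|\tilde x_w\|^2$ is distributed as $\sum_{i<l}\zeta_i^2/\{4\sin^2(\pi i/2l)\}$, with independent standard normal $\zeta_i$. Keeping the first $\omega\log p$ terms gives $\|\tilde x_w\|^2\ge cl^2/(\omega\log p)$ for all $w$, outside a negligible event. We may therefore condition on a path with

$$\max_t|\tilde x_{w,t}|=o(\|\tilde x_w\|/u)\quad\text{uniformly in }w.\tag{4}$$

The demeaned noise predictors in a fixed set $S$ span a uniformly distributed subspace. So $\|x^\perp\|\ge(1-\varepsilon)\|\tilde x_w\|$ for all $|S|<D$, outside a negligible event. Consider a step of the algorithm run without $j$, and let $H$ be its set of negative residuals. By (5) in the appendix,

$$|Q_j|\le\frac{(1+o(1))\big|\sum_{t\in H}\tilde x_{w,t}\big|}{(1-\varepsilon)\sqrt{\tau(1-\tau)}\,\|\tilde x_w\|}+O(1).$$

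Given its size $l\tau+O(1)$, the set $H$ is uniformly distributed, by exchangeability. Couple it with a nested set $H'$ that contains each date independently with probability $|H|/l$. Given its size, the difference of the two sets is uniformly distributed. That size is $o(l)$ outside a negligible event.

By (4) and Bernstein's inequality, the difference contributes at most $\varepsilon u\|\tilde x_w\|$ to the sum, outside a negligible event. Bernstein's inequality for $H'$ then gives $P(|Q_j|\ge(1-\varepsilon)u\mid x)\le p^{-1+C\varepsilon}$. By Lemma 4(a), the conditional selection probability in each window is at most $p^{-1+o(1)}$. Disjoint windows are independent given $x$, so Lemma 1(b) with $s_i=i-1$, $i\le\lceil a\rceil$, completes the proof.

*Proof of (iv).* The windows have $l-W+1$ dates in common. These contain the $k$ smallest responses of the sample with probability tending to $\{(1-R)/(1+R)\}^k$. On this event, $H_w=H$ for every $w$. By (1), uniformly in $i$ and $w$,

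$$|Q_i(w,\emptyset)|=\Big|k^{-1/2}\sum_{t\in H}X_{t,i}\Big|+O_P(\log p/\sqrt l).$$

The leading terms are absolute values of independent standard normals. The gap between the two largest is of exact order $(\log p)^{-1/2}$ in probability, which dominates the remainder. So the same predictor is picked first in every window. ∎

*Remark 3.* Part (i) shows that Theorem 2 is sharp. Take $D=1$, $p=l$, $\tau=1/2$ and $h=l^{2/5}$. Clip the predictors at $\pm\log l$, which changes the data with negligible probability. On the event of Lemma 4(a), replacing $h$ observations changes $O(h)$ elements of $H_w$. It therefore changes each statistic (1) by $O(h\log^2l/\sqrt l)=o(1)$. Thus $\theta_j(h)=p^{-1+o(1)}$, while $P(N_j\ge al)=p^{-\kappa(a)+o(1)}$. The proof of (i) also applies to integer $a$.

*Remark 4.* In (ii) and (iv), the selection is tied to the worst outcomes in the window and persists while they remain the worst. Schleimer, Wilkerson, and Aiken (2003) use this property of window minima deliberately, to fingerprint documents. In (iii), a single excursion of the random walk plays the same role.

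## 4 Empirical application: reading the frequency tables for growth-at-risk

The exponent of chance agreement depends on $a=N_j/l$, not on the frequency $N_j/W$. Table 1 converts the quarterly frequencies in Table 3 of Chen and Lee (2022) for their leading predictor, weekly manufacturing hours (AWHMAN).

Table 1: Published frequencies for AWHMAN and their exponents ($\tau=0.05$)

| $l$ | $W$ | $l\tau$ | Frequency | $N_j$ | $a$ | $\kappa(a)$ | $\lceil a\rceil$ |
|---|---|---|---|---|---|---|---|
| 40 | 98 | 2 | 0.60 | 59 | 1.48 | 2.38 | 2 |
| 60 | 78 | 3 | 0.96 | 75 | 1.25 | 2.18 | 2 |
| 80 | 58 | 4 | 0.97 | 56 | 0.70 | 1.54 | 1 |
| 100 | 38 | 5 | 1.00 | 38 | 0.38 | 1.23 | 1 |

The exponents order the rows in the opposite way to the frequencies. Moreover, $l\tau$ is below $\log243\approx5.5$ in every row, so the condition for the larger exponent is not plausible. The last two rows cover less than one window length, which is the range where Theorem 4(ii) gives no gain in exponent over a single selection. Initial claims, the other labor market series emphasized there, is selected 7 or 8 times at each window length. For it, even $\kappa(a)$ is below $1.1$.

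These figures are asymptotic exponents, not $p$-values, and the actual predictors are not independent Gaussian series. They do not show that either predictor is irrelevant. They indicate how little the repetition across windows may add.

## 5 Conclusion

For order-invariant rules on stationary, geometrically mixing data, we have found the least favorable limit law of a rolling-window selection frequency and its sharp exponent under rare selection. Both results are stated in terms of the probability of selection after a few observations are replaced. In the Gaussian null model, QPC selection attains the exponent $\kappa(a)$ with many tail observations, and only $\lceil a\rceil$ with few tail observations or a unit root.

Two questions remain open. We have not found the exponent when $l\tau$ is proportional to $\log p$. We also do not know whether dependence really requires $h$ to be as large as $l^{1/3}$.

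## A Proofs

We use the following standard results.

* **Coupling** (Berbee, 1979). Suppose that $s$ groups of observations are separated from one another, and from a given past, by $G$ omitted dates. They can be coupled with mutually independent copies that are independent of that past, with failure probability at most $s\beta(G+1)$. Also, the expected total variation distance between the conditional and unconditional laws of the future after such a gap is at most $\beta(G+1)$.
* **Sampling without replacement** (Hoeffding, 1963). Bernstein's inequality for sampling with replacement remains valid without replacement.
* **Vapnik–Chervonenkis inequality** (Devroye, Györfi, and Lugosi, 1996, Theorem 12.5). For $N$ i.i.d. points and a class of sets with shatter coefficient $s_N$, some count differs from its mean by more than $x$ with probability at most $8s_Ne^{-x^2/(32N)}$.
* **Maximal inequality for quadrants** (symmetrization and the entropy bound for VC classes; van der Vaart and Wellner, 1996, Chapter 2). For independent $U_t$ and constants $x_t$,
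$$E\sup_{r,\ v\le v_0}\Big|\sum_{t\le r}x_t\{1(U_t<v)-P(U_t<v)\}\Big|\le C\Big(\sum_tx_t^2P(U_t<v_0)\Big)^{1/2}.$$
For fixed $U_t$ and independent standard normal $\zeta_t$, the expected supremum of $|\sum_{t\le r}\zeta_t1(U_t<v)|$ is at most $C\,\#\{t:U_t<v_0\}^{1/2}$.

### A.1 Proof of Lemma 1

(a) Let $\alpha=a-m$. For $i=0,\dots,m$, put mass $m+1-i$ at $i$ and mass $i+1$ at $i+\alpha$. Sums of translates of $\Lambda$ interpolate linearly, so on $[0,a]$,

$$\sum_i(m+1-i)\Lambda(y-i)=m+1-y,\qquad\sum_i(i+1)\Lambda(y-\alpha-i)=y-\alpha+1 .$$

The two expressions add to $2m+2-a$, and the total mass is $(m+1)(m+2)$. Divide the masses by $2m+2-a$.

(b) Suppose that at least $al$ events occur, and list their windows in increasing order. For integers $1\le e_1<\dots<e_n\le\gamma l-1$, the windows in positions $\lceil ls_i\rceil+e_i$ of the list exist and are spread. For large $l$ this gives at least $(\gamma l/2n)^n$ spread tuples whose events all occur. There are at most $W^n$ tuples, so Markov's inequality gives the claim.

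(c) Center the intervals at $i(1-\gamma)$ for $i=1,\dots,m+1$. The $i$-th lies in $[y,y+1]$ when

$$(i-1)(1-\gamma)-\gamma/2\le y\le i(1-\gamma)-\gamma/2 .$$

These ranges cover $[0,a]$ for small $\gamma$, because $a<m+1$. ∎

### A.2 Proof of Lemma 2

Choose an integer $B\ge8n$ with $8n/(B-4n)\le\varepsilon$. Then choose $c_1>0$ small, depending on $n,B,\varepsilon$, and let $b=\lfloor c_1/\lambda\rfloor$. Let $G=0$ in the i.i.d. case. Otherwise let $G=\lceil C\log(l/\delta)\rceil$, with $C$ so large that $\beta:=\beta(G+1)\le\delta^3l^{-5}$. The hypotheses give

$$b\to\infty,\qquad b=o(l),\qquad l\lambda^3G^2\to0,\qquad G=o(b).$$

Fix a point $z_0\in\mathcal Z$.

*Step 1: independent pieces.* The endpoints of the windows cut their union into at most $2n$ intervals. From the start of each, delete between $G$ and $G+b$ dates, or the whole interval if it is shorter, so that the remaining piece consists of blocks of length $b$. Couple the pieces with independent copies, with failure probability at most $2n\beta$. From now on we work with the copies.

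Let $f_i$ be the value of $g$ on window $w_i$, with the deleted observations set to $z_0$. If the coupling succeeds, then $|\log f_i-\log g(Z_{I_{w_i}})|\le4nc_1$. Since $g\ge\delta$, we also have $|\log Ef_i-\log Eg|\le4nc_1+o(1)$.

*Step 2: revealing all pieces at proportional speeds.* Let $\nu=\lceil l/(bB)\rceil$. If a piece has $s$ blocks, reveal its first $\lfloor rs/\nu\rfloor$ blocks by round $r$. For large $l$, an interval $I$ from Step 1 contributes a number of blocks within $2$ of $B|I|/l$ to each round.

Let $\mathcal B_i$ be the set of blocks of a given round that lie in window $w_i$. Then $B-4n\le|\mathcal B_i|\le2B$, and

$$\frac{|\mathcal B_i\cap\mathcal B_{i'}|}{\sqrt{|\mathcal B_i||\mathcal B_{i'}|}}\le\frac{BK_{ii'}+4n}{B-4n}\le K_{ii'}+\varepsilon .$$

Let $\mathcal F_r$ be generated by the first $r$ rounds, together with one independent uniform variable per round for use in the couplings. Put $M^\circ_{i,r}=E[f_i\mid\mathcal F_r]$.

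*Step 3: one round is almost a symmetric function of i.i.d. blocks.* Fix $r$. Omit the first $G$ dates of each block of round $r$, and call the shortened blocks $V$. Also omit the first $G$ dates of the part of each piece that is unrevealed after round $r$, and call what remains the future.

Set the omitted observations to $z_0$, hold the earlier rounds fixed, and average $f_i$ over the unconditional law of the future. Call the result $\chi_i(V)$. It lies in $[\delta,1]$. Because $g$ is permutation invariant, $\chi_i$ is a symmetric function of the blocks in $\mathcal B_i$. The oscillation of $\log\chi_i$ is at most $2Bc_1$.

Let $\Delta_r$ be the total variation distance between the law of the future given $\mathcal F_r$ and its unconditional law. Then $E\Delta_r\le2n\beta$. At most $3BG$ dates of each window were omitted. So on $\{\Delta_r\le\delta/l\}$,

$$|\log M^\circ_{i,r}-\log\chi_i(V)|\le\eta:=3B\lambda G+2/l .$$

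Couple $V$ with i.i.d. blocks $V^*$ that are independent of $\mathcal F_{r-1}$. The event $\mathcal G_r=\{V=V^*,\ \Delta_r\le\delta/l\}$ satisfies $P(\mathcal G_r^c)\le Cl\beta/\delta$. Define $M^*_{i,r}=M^\circ_{i,r}$ on $\mathcal G_r$, and $M^*_{i,r}=\chi_i(V^*)$ otherwise. Set

$$\xi_{i,r}=\frac{M^*_{i,r}}{E_{r-1}M^*_{i,r}}-1,\qquad\zeta_i=\frac{\chi_i(V^*)}{E_{r-1}\chi_i(V^*)}-1 .$$

The $\xi_{i,r}$ are martingale differences. Everywhere, $|\log(1+\xi_{i,r})|\le2Bc_1+2\eta$ and $|\xi_{i,r}-\zeta_i|\le C\eta$. Since $\eta\to0$, this proves (a).

*Step 4: covariances.* Work conditionally on $\mathcal F_{r-1}$, and let $O=\mathcal B_i\cap\mathcal B_{i'}$. We use the argument of Dembo, Kagan, and Shepp (2001). By symmetry, conditioning $\zeta_i$ on the blocks in $O$ retains the fraction

$$\binom{|O|}{s}\Big/\binom{|\mathcal B_i|}{s}\le|O|/|\mathcal B_i|$$

of the variance of its Hoeffding component of order $s\ge1$. Given those blocks, $\zeta_i$ and $\zeta_{i'}$ are independent. By Step 2 and the Cauchy–Schwarz inequality, their correlation is at most $K_{ii'}+\varepsilon$. Therefore

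$$E_{r-1}\xi_{i,r}\xi_{i',r}\le(K_{ii'}+\varepsilon)\sigma_{i,r}\sigma_{i',r}+C\eta(\sigma_{i,r}+\sigma_{i',r})+C\eta^2 .$$

The right side is at most $K_{ii'}\sigma_{i,r}\sigma_{i',r}+\varepsilon(\sigma_{i,r}^2+\sigma_{i',r}^2)+C\eta^2/\varepsilon$. Since $\nu\eta^2\le C(l\lambda^3G^2+1/l)\to0$, this proves (b).

*Step 5: the endpoint.* We have $|E_{r-1}M^*_{i,r}-M^\circ_{i,r-1}|\le P(\mathcal G_r^c\mid\mathcal F_{r-1})$. Consider the event on which the coupling of Step 1 succeeds, every $\mathcal G_r$ holds, and each of these conditional probabilities is at most $\delta/l^2$. As $\nu\le l$, Markov's inequality bounds the probability of its complement by $Cl^4\beta/\delta^2\le\delta$.

On this event the product telescopes:

$$\prod_{s\le r}(1+\xi_{i,s})=(1+O(1/l))\,M^\circ_{i,r}/Ef_i .$$

Finally, $\inf g\le M^\circ_{i,r}\le\sup g$ and $M^\circ_{i,\nu}=f_i$. Together with Step 1, this proves (c) for small $c_1$. ∎

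### A.3 Proof of Lemma 3

Write $K_{ii'}=\Lambda(y_i-y_{i'})$. This is the Gram matrix of the linearly independent functions $1_{[y_i,y_i+1]}$. It is nonsingular, so $J$ is smooth in the interior.

Put $t_i=\Phi^{-1}(x_i)$, $\phi_i=\phi(t_i)$ and $\Delta(s)=F((s+1)/n)-F(s/n)$. The function $\Delta$ is bounded, nonnegative and nondecreasing, and

$$\partial_iJ=E\Big[\Delta\Big(\sum_{i'\ne i}1\{\Xi(y_{i'})\le t_{i'}\}\Big)\ \Big|\ \Xi(y_i)=t_i\Big].$$

Hence $J$ is increasing and Lipschitz.

Conditioning on $\Xi(y_i)=t_i$ gives $\Xi(y_{i'})$ the mean $K_{ii'}t_i$, and the conditional covariance does not depend on $t_i$. So $\partial_iJ$ is a nondecreasing function of the differences $t_{i'}-K_{ii'}t_i$ for $i'\ne i$. Write $J_{ii'}=\partial_i\partial_{i'}J$. The chain rule gives $J_{ii'}\ge0$ for $i\ne i'$, and

$$J_{ii}\phi_i=-\sum_{i'\ne i}K_{ii'}J_{ii'}\phi_{i'} .$$

Consequently, for every $v\in\mathbb R^n$,

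$$\sum_{i,i'}K_{ii'}J_{ii'}v_iv_{i'}=-\sum_{i<i'}K_{ii'}J_{ii'}\phi_i\phi_{i'}\Big(\frac{v_i}{\phi_i}-\frac{v_{i'}}{\phi_{i'}}\Big)^2\le0 .\qquad∎$$

### A.4 Proof of Lemma 4

(a) Fix $w$ and $S$, and condition on the response and $X_S$. For noise predictors $i\notin S$, the variables $\|X_i^\perp\|^2$ are chi-squared with between $l-D$ and $l$ degrees of freedom. The variables $v_{w,S}^TX_i$ are independent standard normals. The first claim, with $\varepsilon/2$ in place of $\varepsilon$, fails with probability at most $2pe^{-cl}$. All the $|v_{w,S}^TX_i|$ are below $(1-\varepsilon/2)u$ with probability at most $\exp(-p^c)$. Take a union bound over the at most $Wp^D$ pairs $(w,S)$.

(b) The optimality condition of quantile regression gives a vector orthogonal to the regressors that differs from $\psi$ only at zero residuals, and there by at most one. So, with $H$ the set of negative residuals,

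$$\|\psi-\psi^\perp\|\le\sqrt{D_0},\qquad l\tau-D_0\le|H|\le l\tau,\qquad\|\psi\|^2=l\tau(1-\tau)+O(1).\tag{5}$$

We have $\psi_t^2=\tau^2+(1-2\tau)1(t\in H)$ and $l\tau\to\infty$. It is therefore enough to show, for each fixed $\varepsilon'>0$, that outside a negligible event

$$|H\cap I|\le\tau|I|+2\varepsilon'\tau l\quad\text{for all intervals }I\subseteq I_w.\tag{6}$$

In the i.i.d. case, $H$ is uniformly distributed given its size. By Bernstein's inequality, (6) fails for a given window, step and interval with probability at most $e^{-cl\tau}$. The union over the at most $DT^3$ choices is negligible.

In the dependent case, consider the half-spaces $\{y<\alpha_0+x_S^T\alpha\}$ with $|S|<D$. Their shatter coefficient on at most $l$ points is at most $(pl)^C$. Take $G=\lceil\omega\log p\rceil$, with $\omega\to\infty$ so slowly that $l\tau^2/(G\log p)\to\infty$. Split $I$ into $G$ residue classes, and couple each with an i.i.d. sequence. Apply the Vapnik–Chervonenkis inequality to each class with $x=\varepsilon'\tau l/G$.

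Outside a negligible event, the count of every half-space in every such interval is then within $\varepsilon'\tau l$ of its mean. Taking $I=I_w$ shows that the fitted half-space has probability at most $\tau(1+\varepsilon')$. Taking a general $I$ gives (6). ∎

### A.5 Proof of Lemma 5

Let $U_t$ be the probability integral transform of $Y_{t+1}$. The first step depends on the responses only through the $U_t$. Fix $\varepsilon>0$ and put

$$e_t=(1+2\varepsilon)\,u\,\mu_t\sqrt{\tau(1-\tau)/l},$$

which is $o(\tau)$ uniformly in $t$. Define a law $P^*$ under which the $U_t$ are independent, $P^*(U_t<\tau)=\tau+e_t$, and $U_t$ is uniform on each side of $\tau$. The law of the other predictors is unchanged. Then

$$P^*(U_t<v)=v+e_t\varpi(v),\qquad\varpi(v)=\min\Big\{\frac v\tau,\frac{1-v}{1-\tau}\Big\},$$

and

$$\mathrm{KL}(P^*\,\|\,P)=(1+o(1))(1+2\varepsilon)^2\,\frac{\|\mu\|^2}l\log p .$$

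Every event $E$ satisfies $\log P(E)\ge-\{\mathrm{KL}(P^*\|P)+\log2\}/P^*(E)$. Since $\varepsilon$ is arbitrary, it suffices to show that $j$ is picked first in all windows $w\le\lceil al\rceil$ with $P^*$-probability tending to one.

Write $H_w=\{t\in I_w:U_t<\hat v_w\}$, where $\hat v_w$ is the $(k+1)$-th smallest $U_t$ in the window. The maximal inequality with unit weights and $v_0=2\tau$ shows that $\hat v_w/\tau\to1$ uniformly in $w$, in probability. Apply it also with weights $x_t$. The window mean of $x$ is at most $\|x\|/\sqrt l$ in absolute value, and $\sum_t\tilde x_{w,t}=0$. So, uniformly in $w$,

$$\sum_{t\in H_w}\tilde x_{w,t}=\varpi(\hat v_w)\sum_te_t\tilde x_{w,t}+O_{P^*}(\sqrt\tau\,\|x\|).$$

By (1) and the hypotheses, $|Q_j(w,\emptyset)|\ge(1+2\varepsilon-o_{P^*}(1))u$ in all these windows.

Now condition on responses for which every $\hat v_w\le2\tau$ and $\#\{t:U_t<2\tau\}\le3\tau T$. This event has $P^*$-probability tending to one. For $i\ne j$, the Gaussian process $w\mapsto v_{w,\emptyset}^TX_i$ has unit variance. By the maximal inequality, the expected supremum of its absolute value is bounded. By Gaussian concentration, that supremum exceeds $(1+\varepsilon/2)u$ with probability $o(1/p)$. A union bound over $i$, with the chi-squared bound of Lemma 4(a) for $S=\emptyset$, shows that every other $|Q_i(w,\emptyset)|$ is below $(1+\varepsilon)u$ with probability tending to one. ∎

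## References

Adler, R. J., E. Moldavskaya, and G. Samorodnitsky (2014): "On the existence of paths between points in high level excursion sets of Gaussian random fields," *Annals of Probability*, 42, 1020–1053.

Adrian, T., N. Boyarchenko, and D. Giannone (2019): "Vulnerable growth," *American Economic Review*, 109, 1263–1289.

Berbee, H. C. P. (1979): *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Bijral, A. S. (2019): "On selecting stable predictors in time series models," arXiv:1905.07659.

Borell, C. (1985): "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 1–13.

Chen, H., and J. H. Lee (2022): "A variable screening approach for growth-at-risk prediction," working paper.

Chen, H., and J. H. Lee (2024): "Predictive quantile regression with high-dimensional predictors: The variable screening approach," arXiv:2410.15097.

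Chen, W.-K., N. Dafnis, and G. Paouris (2015): "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics*, 280, 643–689.

Chi, C.-M., Y. Fan, C.-K. Ing, and J. Lv (2021): "High-dimensional knockoffs inference for time series data," arXiv:2112.09851.

De, A., E. Mossel, and J. Neeman (2016): "Majority is stablest: Discrete and SoS," *Theory of Computing*, 12(4).

Dembo, A., A. Kagan, and L. A. Shepp (2001): "Remarks on the maximum correlation coefficient," *Bernoulli*, 7, 343–350.

Devroye, L., L. Györfi, and G. Lugos (1996): *A Probabilistic Theory of Pattern Recognition*. Springer.

Hoeffding, W. (1963): "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Keevash, P., N. Lifshitz, E. Long, and D. Minzer (2024): "Hypercontractivity for global functions and sharp thresholds," *Journal of the American Mathematical Society*, 37, 245–279.

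Ma, S., R. Li, and C.-L. Tsai (2017): "Variable screening via quantile partial correlation," *Journal of the American Statistical Association*, 112, 650–663.

Meinshausen, N., and P. Bühlmann (2010): "Stability selection," *Journal of the Royal Statistical Society, Series B*, 72, 417–473.

Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010): "Noise stability of functions with low influences: Invariance and optimality," *Annals of Mathematics*, 171, 295–341.

Neeman, J. (2014): "A multidimensional version of noise stability," *Electronic Communications in Probability*, 19.

Schleimer, S., D. S. Wilkerson, and A. Aiken (2003): "Winnowing: Local algorithms for document fingerprinting," *Proceedings of ACM SIGMOD*, 76–85.

Shah, R. D., and R. J. Samworth (2013): "Variable selection with error control: Another look at stability selection," *Journal of the Royal Statistical Society, Series B*, 75, 55–80.

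Shepp, L. A. (1971): "First passage time for a particular Gaussian process," *Annals of Mathematical Statistics*, 42, 946–951.

Slepian, D. (1961): "First passage time for a particular Gaussian process," *Annals of Mathematical Statistics*, 32, 610–612.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.
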